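# On Anti-Corruption Re-Publication with Any Number of Releases

Claude

*Autonomous unpublished manuscript*

**Abstract**—Perturbed generalization (PG), due to Tao, Xiao, Li and Zhang, publishes one perturbed sensitive value per group of at least $k$ people. It limits the confidence of an adversary who has corrupted any number of them, but only for a single release. This paper extends the guarantees to $T$ releases, each having exactly the distribution of PG, under arbitrary insertions, deletions and regrouping. We assume that sensitive values do not change, that the groups do not depend on them or on earlier releases, and that the adversary regards the victim's value as independent of the other values. For $m$ sensitive values and retention probability $p$, we determine the least possible privacy loss (the logarithm of the worst likelihood ratio) for every $T$, up to a factor $O(\log\frac{km}{p(1-p)})$. If $k$ is at most polynomial in $m$, then $m^{1-c}$ releases cost only a constant multiple of one release, for any fixed $c>0$. As $T\to\infty$, the privacy benefit of sampling vanishes entirely under every scheme that preserves the distribution of PG.

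## I. INTRODUCTION

Consider a hospital that wishes to share its patient records, which consist of *quasi-identifier* (QI) attributes such as *Age* and *Zipcode*, and a sensitive attribute *Disease*. Tao et al. [1] observed that coarsening the QI values does not stop an adversary who has *corrupted* some patients, that is, learned their diseases elsewhere. Their remedy is *perturbed generalization* (PG). It keeps each disease with probability $p$ and otherwise redraws it uniformly from the $m$ possible values. It then forms QI-groups of size at least $k$, and publishes one random tuple per group.

Their main results, Theorems 2 and 3 of [1], are $\rho_1$-to-$\rho_2$ and $\Delta$-growth guarantees that hold under any amount of corruption. Write

$$u=(1-p)/m,\qquad a=p/u .$$

Perturbation alone lets an adversary multiply the odds of a conjecture by $1+a$. Sampling lowers this factor, called the *amplification* [2], to $1+a/k$.

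### A. Motivation

Suppose that the hospital publishes every month, while patients come and go and the groups change. If PG is rerun with fresh randomness, the amplification after $T$ months can be $(1+a/k)^T$. If the perturbed values are stored and reused, comparing overlapping groups exposes them, and the amplification approaches $1+a$. In both cases the protection obtained from sampling is soon lost. Re-publication is left as an open problem in [1].

The publisher has more freedom than these two options suggest. A researcher who mines one release depends only on the distribution of that release, so the releases may be correlated in any way. We ask for the best guarantee that any correlation can give.

### B. Contributions

Let $\gamma^*(T)$ be the least amplification of $T$ releases, each distributed exactly as in PG, in the model of Section II. Define

$$L=\ln\frac{3k}{pu},\qquad E(T)=\min\left\{\frac ak\left(1+\sqrt{Tu}\right),\ a\sqrt{\frac{\ln (eT)}{k}},\ a\right\}. \tag{1}$$

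Our main result (Theorem 7) is that, for every $T$, the privacy loss $\ln\gamma^*(T)$ is within a factor $O(L)$ of $\min\{1,E(T)\}$. This factor does not depend on $T$.

First, we give schemes that attain the upper bound without knowing future updates. If $k\le m^{C}$ and $T\le m^{1-c}$ for constants $c,C>0$, the amplification is $(1+a/k)^{O(1)}$. For comparison, even square-root composition, recently obtained for worst-case likelihood ratios in query release [3], would charge $\sqrt T$ times the loss of one release. In the middle range of (1), our bound is smaller than $(a/k)\sqrt T$ by a factor of at least $\sqrt m$, up to logarithms. Afterwards it grows only like $\sqrt{\ln T}$.

Second, we prove lower bounds for all schemes that preserve the distribution of PG, including those that know the future. They show that the $\sqrt{\ln T}$ growth cannot be avoided, and that $\gamma^*(T)\to1+a$.

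Third, we convert the bounds into guarantees of the two kinds studied in [1]. At $T=1$ they imply Theorems 2 and 3 of [1], and the $\rho_1$-to-$\rho_2$ guarantee is strictly stronger except in one borderline case.

Section II fixes the model, and Section III examines the conventional solutions. Section IV describes our framework, and Section V relates amplification to an adversary's confidence. Section VI proves the bounds, and Section VII evaluates one of them numerically. Sections VIII and IX discuss related work and open questions.

## II. PROBLEM SETTINGS

Fix integers $k,m\ge2$ and $p\in(0,1)$. Each individual $o$ has a sensitive value $x_o$ in a domain $U^s$ of size $m$, and this value does not change. Put $\kappa=k/a$. We will use the elementary facts

$$u\le\tfrac12,\quad a\ge2p,\quad 1+a\le 1/u,\quad pu\le\tfrac18,\quad \kappa m+k=k/p=\kappa/u .$$

### A. Cardinality

A *schedule* specifies, for each of $T$ releases, the individuals present and a partition of them into QI-groups of size at least $k$. It is arbitrary, but fixed independently of the sensitive values and of the publisher's random choices. The analysis in [1] likewise treats the groups as carrying no sensitive information.

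A *scheme* publishes one value of $U^s$ per group, together with the group's generalized QI values and size. Each release thus has at most a $1/k$ fraction of the rows. The list of all published sensitive values is the *history*.

### B. Privacy

The adversary may know the schedule, and may corrupt anyone other than the victim $o$. The adversary's belief about $x_o$ is a distribution on $U^s$, which is *$\lambda$-skewed* if no value has probability above $\lambda\in[1/m,1]$. As is implicit in [1], under this belief $x_o$ is independent of the schedule and of the other people's values.

For a predicate $Q$ on $x_o$, let $P_{prior}(Q)$ and $P_{post}(Q)$ be its probabilities before and after the whole history is seen. A *$\rho_1$-to-$\rho_2$ breach* means $P_{prior}(Q)\le\rho_1$ and $P_{post}(Q)>\rho_2$. A *$\Delta$-growth breach* means $P_{post}(Q)-P_{prior}(Q)>\Delta$.

*Definition 1 (Amplification):* A scheme is *$\gamma$-amplifying* if, for every schedule, changing one individual's value multiplies the probability of any history by at most $\gamma$. □

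This is $(\ln\gamma)$-differential privacy [4] for the sensitive attribute. Throughout, $g=\gamma-1$.

### C. Utility

Let $c_S(y)$ be the number of members of a set $S$ whose value is $y$.

*Definition 2 (Faithfulness):* A scheme is *faithful* if the following holds for every schedule and every assignment of values. Within each release, the published values are independent, and the value published for a group $S$ equals $y$ with probability $u+p\,c_S(y)/|S|$. □

This is the distribution of PG, so any analysis of a single release is exactly as accurate as under PG. We define $\gamma^*(T)$ as the infimum of all $\gamma$ for which a faithful $\gamma$-amplifying scheme for $T$ releases exists.

## III. DEFECTS OF CONVENTIONAL RE-PUBLICATION

In a group of size $k$, raising $c_S(y)$ from 0 to 1 raises the probability of $y$ from $u$ to $u+p/k$. On the other hand, *memoization*, which perturbs each value once and samples from the stored values ever after, is faithful and $(1+a)$-amplifying. Hence

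$$1+a/k\le\gamma^*(T)\le1+a. \tag{2}$$

Memoization and fresh repetition are the extreme cases of *two-level perturbation*, in the manner of RAPPOR [5]. It stores a value perturbed with retention probability $p_1\in[p,1]$. In each release it samples afresh, and perturbs again with retention probability $p_2=p/p_1$. No choice of $p_1$ is much better than the extremes.

*Lemma 1:* If two-level perturbation is $\gamma$-amplifying, then

$$\frac1{\gamma-1}\le\frac1{(1+a/k)^T-1}+\frac1a .$$

*Proof:* Place $o$ in $T$ groups of size $k$ that are otherwise disjoint, and let no other member have value $y$. Consider the event that $y$ is published for all these groups.

If the stored value of $o$ is not $y$, each group yields $y$ with a common probability of at most $u$. If it is $y$, that probability is larger by $p_2/k$. The ratio of the two is some $r\ge1+a/(kp_1)$. With $u_1=(1-p_1)/m$, comparing $x_o=y$ with $x_o\ne y$ gives

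$$\gamma-1\ge\frac{p_1(r^T-1)}{1+u_1(r^T-1)} .$$

By convexity, $p_1(r^T-1)\ge(1+a/k)^T-1$. Also $u_1/p_1\le1/a$. Taking reciprocals proves the claim. □

## IV. TOKEN-BASED GENERALIZATION

Our framework stores a vector for each individual in place of a perturbed value. Let $e_x\in\mathbb R^m$ be the unit vector of the value $x$, and let $\mathbf 1$ be the all-ones vector. Given a *base weight* $b>0$, put $\mu=b/2$ and

$$f(t)=\begin{cases}t & t\ge\mu,\\ \mu e^{t/\mu-1}& t<\mu,\end{cases}\qquad Z(v)=\sum_y f(v_y),\qquad F(y|v)=\frac{f(v_y)}{Z(v)} .$$

Weights of this linear-exponential shape are also used in [6].

**Phase 1 (Tokenization):** When $o$ first appears, draw a *token* $z_o\in\mathbb R^m$ whose entries sum to at least 1. Its distribution depends only on $x_o$, and different tokens are independent. The token is kept secret and never redrawn.

**Phase 2 (Generalization):** Form the QI-groups of the current release.

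**Phase 3 (Sampling):** From each group, choose a uniformly random subset $S$ of size $k$. Draw a *draft* from $F(\cdot\,|\,b\mathbf 1+\sum_{o\in S}z_o)$.

Our first scheme publishes the drafts. The other two take $b=\kappa/2$ and add one more phase. Let $\bar F_S$ be the distribution of the draft, averaged over the tokens of $S$, and let $P^\circ_S(y)=(b+c_S(y))/(bm+k)$. Both depend only on the true values in $S$.

**Phase 4 (Correction):** With probability $(1+p)/2$, publish the draft. Otherwise, publish a value drawn from

$$R_S(y)=\frac1m+\frac{1+p}{1-p}\left(P^\circ_S(y)-\bar F_S(y)\right).$$

The random choices of Phases 3 and 4 are made afresh for every group. In all proofs we regard the subsets $S$ as fixed. Averaging over them preserves both faithfulness and amplification.

*Lemma 2:* Let $b=\kappa/2$, and suppose that, for all $S$, $y$ and all assignments of values,

$$|P^\circ_S(y)-\bar F_S(y)|\le pu/(4kT). \tag{3}$$

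Then Phase 4 is well defined and the scheme is faithful. If the drafts are $\gamma_0$-amplifying, the scheme is $e^{2p/k}\gamma_0$-amplifying.

*Proof:* The entries of $R_S$ sum to 1, and (3) gives $|mR_S(y)-1|\le\tau$, where $\tau=p/(2kT)\le1/4$. So $R_S$ is a distribution. The published value has distribution

$$\tfrac{1+p}2\bar F_S+\tfrac{1-p}2R_S=\tfrac{1+p}2P^\circ_S+\tfrac u2=u+p\,c_S/k,$$

because $bm+k=k(1+p)/(2p)$. The groups of one release use disjoint sets of tokens, so their values are independent.

Given the drafts, changing $x_o$ affects at most $T$ groups. In each, it changes the probability of any output by a factor of at most $(1+\tau)/(1-\tau)\le e^{4\tau}$. Finally, $4\tau T=2p/k$. □

## V. MODELING PRIVACY ATTACKS

### A. Posterior Confidence Derivation

Fix the schedule, the history and everyone else's values, and view the probability of the history as a function $\ell(x)$ of the victim's value. Call a scheme *focused* if $\ell$ always takes its minimum at every value that was not published for any of the victim's groups. PG and memoization are focused. Indeed, with the other perturbed values fixed, the victim's perturbed value affects the probability of the history only by matching a published value, and a match increases it.

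*Lemma 3:* Consider a $\gamma$-amplifying scheme and a $\lambda$-skewed adversary. Let $\omega=\min\{1,T\lambda\}$ if the scheme is focused, and $\omega=1$ otherwise. There is no $\rho_1$-to-$\rho_2$ breach, and no $\Delta$-growth breach, if respectively

$$\rho_2\ge\frac{\rho_1+g\min\{\rho_1,\omega\}}{1+g\min\{\rho_1,\omega\}},\qquad \Delta\ge\max_{0\le w\le\omega}\frac{g\,w(1-w)}{1+gw}. \tag{4}$$

Conversely, suppose that a scheme is not $\gamma$-amplifying. Then some adversary with unrestricted skew raises a confidence of $\rho_1\in(0,1)$ to at least $\gamma\rho_1/(1+g\rho_1)$, and some $\lambda$-skewed adversary gains at least $\min\{\lambda,\frac12\}(1-\gamma^{-1/2})$.

*Proof:* By independence, any adversary's posterior is an average of the posteriors of fully informed adversaries with the same prior. It suffices to treat those.

Scale $\ell$ so that its minimum is 1. Then $\ell\le\gamma$, and $\ell>1$ only on a set of prior mass at most $\omega$. With $\rho=P_{prior}(Q)$ and $w=\min\{\rho,\omega\}$, Bayes' rule gives $P_{post}(Q)\le(\rho+gw)/(1+gw)$. This bound increases with $\rho$, and exceeds $\rho$ by at most $(1-w)gw/(1+gw)$. This proves (4).

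For the converse, take $\ell(x)>\gamma\ell(x')$. The prior $(\rho_1,1-\rho_1)$ on $(x,x')$ gives the first claim. For the second, put mass $\min\{\lambda,\frac12\}$ on each of $x,x'$, and spread the rest evenly over the other values. This prior is $\lambda$-skewed. If $\bar\ell$ is the prior mean of $\ell$, then $\ell(x)\ge\sqrt\gamma\,\bar\ell$ or $\ell(x')\le\bar\ell/\sqrt\gamma$. Use the predicate $x_o=x$ in the first case, and $x_o\ne x'$ in the second. □

For $\omega=1$, the maximum in (4) equals $(\sqrt\gamma-1)/(\sqrt\gamma+1)\le\frac14\ln\gamma$.

### B. Alternative Explanations of a History

A history is dangerous when it is much more likely under $x$ than under $x'$. We will arrange that every such history is explained better still by a rare token that is unrelated to the victim's value. This is a discrete form of the input-smoothing principle of Zou [3].

*Definition 3 (Cover):* A token $z$ is a *$(\beta,\theta)$-cover* of the pair $(x,x')$ if

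$$F(y|v+z)\ge e^{-\theta}F(y|v+e_x)^{\beta}F(y|v+e_{x'})^{1-\beta}$$

for every $y$, and every $v$ that is the sum of $b\mathbf 1$ and $k-1$ possible tokens. □

*Lemma 4:* Let $\beta\ge1$ and $\theta\ge0$. Suppose that $z_o=e_{x_o}$ with probability $1-\delta$, and that otherwise $z_o$ is *wild*, meaning that it is drawn independently of $x_o$. Suppose also that each pair $x\ne x'$ has a $(\beta,\theta)$-cover that occurs as a wild token with overall probability at least $\delta_0>0$. Then the drafts are $\gamma_0$-amplifying, where

$$\ln\gamma_0=\frac{1+T\theta+\ln(1/\delta_0)}{\beta}.$$

*Proof:* Fix the drafts and all tokens except that of $o$. Let $\pi(z)$ be the probability of these drafts when $z_o=z$. Their probability under $x_o=x$ is $(1-\delta)\pi(e_x)+W$, where $W$ does not depend on $x$.

Put $r=\pi(e_x)/\pi(e_{x'})$. We may assume $r>1$. Multiplying the cover inequality over the groups of $o$ gives

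$$W\ge\delta_0e^{-T\theta}r^\beta\pi(e_{x'})=(r/r_0)^\beta\pi(e_{x'}),\qquad r_0=(e^{T\theta}/\delta_0)^{1/\beta}\ge1 .$$

With $t=r/r_0$, the likelihood ratio of $x$ to $x'$ is therefore at most

$$1+\frac{(r_0-1)+r_0(t-1)}{1+t^\beta}\le r_0\left(1+\frac1\beta\right)\le r_0e^{1/\beta},$$

where we used $t^\beta\ge\beta(t-1)$. Averaging over the other tokens completes the proof. □

## VI. FORMAL RESULTS

### A. One Release

The amplification $1+a/k$ of a single sampled and perturbed value is known [7], [8]. Together with Lemma 3, it already sharpens [1].

*Theorem 1:* PG satisfies (4) with $g=a/k$ and $\omega=\lambda$. This implies Theorems 2 and 3 of [1]. For $0<\rho_1<1$, the resulting $\rho_2$ is strictly smaller unless $\lambda=\rho_1$.

*Proof:* PG is focused, and it is $(1+a/k)$-amplifying by the formula in Definition 2. Let $h(w)=(1+aw)/(k+aw)$ and $j(w)=aw/(1+aw)$. Both are strictly increasing, and $gw/(1+gw)=h(w)j(w)$. The thresholds in (4) are thus

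$$\rho_1+(1-\rho_1)h(w_0)j(w_0)\quad\text{and}\quad\max_{w\le\lambda}\,(1-w)h(w)j(w),$$

where $w_0=\min\{\rho_1,\lambda\}$. Those of [1] are $\rho_1+(1-\rho_1)h(\lambda)j(\rho_1)$ and $h(\lambda)\max_{w\le\lambda}(1-w)j(w)$. The claim follows by monotonicity. □

### B. Guarantees for Many Releases

The next three schemes need to know $T$, but not the future schedule. In the first, a wild token consists of many copies of a random value.

*Theorem 2:* For every $\eta\in(0,1)$, there is a faithful, focused, $\gamma$-amplifying scheme with

$$\gamma=\left(1+\frac{a}{(1-\eta)k}\right)^{H},\qquad H=\frac{2+\ln\frac{1+k/T}{\eta u}}{\ln\left(1+\frac1{Tu}\right)} .$$

*Proof:* Let $b_0=(1-\eta)\kappa$, $D=b_0/(Tu)$ and $\beta=\ln(1+D/b_0)/\ln(1+1/b_0)$. The claimed $\ln\gamma$ is the numerator of $H$ divided by $\beta$. If $D<1$, then $\beta<1$, so $\gamma>1/u\ge1+a$ and memoization suffices. Assume $D\ge1$.

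With probability $\delta=\eta(1-p)/(1+pD)$, the token is $De_y$ for a uniformly random $y$. Otherwise it is $e_{x_o}$. We publish the drafts. All weights are at least $b$, so $f$ acts as the identity.

We first choose $b$. By symmetry among individuals and among values, the draft has distribution $p(b)c_S/k+(1-p(b))/m$, where

$$p(b)=k(1-\delta)\,\mathbb E[1/Z\mid\text{a given member is not wild}]\ge\frac{k(1-\delta)}{bm+k+k\delta D}$$

by Jensen's inequality. At $b=b_0$, the right side equals $p$. Since $p(b)$ is continuous and tends to 0 as $b\to\infty$, some $b\ge b_0$ has $p(b)=p$. With this $b$ the scheme is faithful. It is focused because $Z(v+e_x)$ does not depend on $x$.

Next we show that $De_x$ is a $(\beta,1/T)$-cover of $(x,x')$. The common denominator $Z=Z(v+e_x)=Z(v+e_{x'})$ is at least $b_0m+k\ge b_0/u$. Hence $Z(v+De_x)\le Z+D\le e^{1/T}Z$. For the numerators there are three cases.

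- For $y=x$, we need $1+D/v_x\ge(1+1/v_x)^\beta$. The function $(1+t)^\beta-1-Dt$ is convex and vanishes at $0$ and $1/b_0$, so it is nonpositive at $t=1/v_x$.
- For $y=x'$, we need $v_{x'}\ge v_{x'}^\beta(v_{x'}+1)^{1-\beta}$, which holds as $\beta\ge1$.
- For any other $y$, the numerators are equal.

Finally, $\delta/m=\eta u/(1+pD)$ and $pD\le k/T$. Apply Lemma 4 with $\delta_0=\eta u/(1+k/T)$. □

Once $T$ exceeds $1/u$, a value can also draw attention by appearing too rarely. The wild tokens must then lower weights as well as raise them. From now on, let $\Lambda=3(L+\ln T)$, so that $e^{-\Lambda}=(pu/(3kT))^3$.

*Theorem 3:* There is a faithful $\gamma$-amplifying scheme with

$$\ln\gamma\le19\,\frac ak\max\left\{\Lambda,\sqrt{\Lambda Tu}\right\}.$$

*Proof:* Take $b=\kappa/2$, so that $\mu=\kappa/4$. Put

$$B=\frac\mu3\min\left\{1,\sqrt{\Lambda/(Tu)}\right\},\qquad C=3B^2/\mu\le B .$$

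The claimed bound is at least $3\Lambda/(2B)+2p/k$. If $B<1$, it exceeds $\ln(1+a)$, and memoization suffices. Assume $B\ge1$.

With probability $\delta=pu/(4k^2T)$, the token is

$$z^{x,x'}=e_x+(B+C)e_x-(B-C)e_{x'}$$

for a uniformly random ordered pair $x\ne x'$. Otherwise it is $e_{x_o}$. A set $S$ contains a wild token with probability at most $k\delta$, so (3) holds.

We claim that $z^{x,x'}$ is a $(B+1,\theta)$-cover of $(x,x')$, with $\theta=9B^2u/(2\mu^2)$. Write $w=v+e_x$, $w'=v+e_{x'}$ and $w^*=v+z^{x,x'}$.

*Numerators.* Let $\psi=\ln f$. Its derivative $\psi'(t)=1/\max\{t,\mu\}$ is nonincreasing, and

$$\psi'(t)\le(1+3B/\mu)\,\psi'(t+r)\qquad\text{for }0\le r\le3B .$$

Note that $B\pm C=B(1\pm3B/\mu)$. We need $\psi(w^*_y)-\psi(w_y)\ge B(\psi(w_y)-\psi(w'_y))$ for all $y$. For $y=x$ and $t=v_x$,

$$\psi(t+1+B+C)-\psi(t+1)\ge(B+C)\psi'(t+1+B+C)\ge B\psi'(t)\ge B(\psi(t+1)-\psi(t)).$$

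For $y=x'$ and $t=v_{x'}$,

$$\psi(t)-\psi(t-B+C)\le(B-C)\psi'(t-B+C)\le B\psi'(t+1)\le B(\psi(t+1)-\psi(t)).$$

These are the required inequalities. For any other $y$, both sides vanish.

*Denominators.* Since $f(t)\ge t$, we have $Z(w)\ge bm+k\ge2\mu/u$. Moreover, $0<f'\le1$, and $f'$ is $(1/\mu)$-Lipschitz. Taylor expansion about $w$ gives

$$Z(w^*)-Z(w)\le(B+C)f'(w_x)-(B-C)f'(w_{x'})+(B^2+C^2)/\mu,$$
$$Z(w')-Z(w)\le-f'(w_x)+f'(w_{x'})+1/\mu .$$

Add $B$ times the second inequality to the first, and use $\ln t\le t-1$. We obtain

$$\ln\frac{Z(w^*)}{Z(w)}+B\ln\frac{Z(w')}{Z(w)}\le\frac{2C+(B^2+C^2+B)/\mu}{Z(w)}\le\frac{9B^2}{\mu Z(w)}\le\theta .$$

This proves the claim.

We have $T\theta\le\Lambda/2$. With $\delta_0=\delta u^2\le\delta/m^2$, we also have $1+\ln(1/\delta_0)\le\Lambda$. Lemmas 4 and 2 now give $\ln\gamma\le3\Lambda/(2B)+2p/k$. □

For still longer histories, we use tokens that would be safe even if they were disclosed. They come from the subset selection mechanism [9].

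*Theorem 4:* Let $s_0=32a\sqrt{\Lambda/k}$. There is a faithful $\gamma$-amplifying scheme with $\gamma-1\le4(s_0+s_0^2)$.

*Proof:* Take $b=\kappa/2$, $g_0=s_0+s_0^2$ and $\gamma_0=1+g_0$, so that $g_0^2/\gamma_0\ge s_0^2$. Let $w=\lceil m/(\gamma_0+1)\rceil$. For each $o$, draw a $w$-element subset $A$ of $U^s$, giving weight $\gamma_0$ to the subsets that contain $x_o$ and weight 1 to the others. Let $\alpha_1$ be the probability that $A$ contains $x_o$, and $\alpha_0$ the probability that it contains any other given value. The token is

$$z_o=(\mathbf 1_A-\alpha_0\mathbf 1)/(\alpha_1-\alpha_0).$$

Its mean is $e_{x_o}$, and its entries sum to 1 because $\alpha_1+(m-1)\alpha_0=w$. The drafts depend on $x_o$ only through $A$, so they are $\gamma_0$-amplifying.

It remains to check (3). Since $m-w\ge(m-1)/2$ and $m\le w(\gamma_0+1)$,

$$\alpha_1-\alpha_0=\frac{w(m-w)g_0}{(m-1)(wg_0+m)}\ge\frac{g_0}{4\gamma_0}.$$

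Also $\alpha_0\le2/\gamma_0$. Indeed, $\alpha_0=1/(\gamma_0+m-1)$ if $w=1$, and $\alpha_0\le w/m\le2/(\gamma_0+1)$ otherwise.

Let $v=b\mathbf 1+\sum_{o\in S}z_o$. The number of members whose subset contains $y$ stochastically dominates a binomial variable $N$ with parameters $(k,\alpha_0)$. The Chernoff bound $P[N\le k\alpha_0-t]\le e^{-t^2/(2k\alpha_0)}$ yields

$$P[v_y<\mu]\le\exp\left(-\frac{\mu^2(\alpha_1-\alpha_0)^2}{2k\alpha_0}\right)\le\exp\left(-\frac{\mu^2s_0^2}{64k}\right)=e^{-\Lambda}.$$

The vector $v/(bm+k)$ has mean $P_S^\circ$, and it equals $F(\cdot|v)$ unless some $v_y<\mu$. In any case, the two differ in each entry by at most $2+1/(\alpha_1-\alpha_0)\le6+4/g_0\le5k/p$, because $g_0\ge a/k\ge2p/k$. The left side of (3) is thus at most $5(k/p)me^{-\Lambda}\le pu/(4kT)$.

Lemma 2 gives $\gamma-1\le e^{2p/k}\gamma_0-1\le4p/k+3g_0\le4g_0$. □

### C. Limits of Faithful Schemes

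The lower bounds apply to all faithful schemes, and they use a static table in which only the groups change. The first is a correlation attack in the tradition of [10], [11].

*Theorem 5:* Every faithful $\gamma$-amplifying scheme has

$$g\ge\frac{a}{17k}\min\left\{\sqrt{Tu},\sqrt{k/L}\right\}.$$

*Proof:* Take $2k$ individuals $(i,\pm1)$, $1\le i\le k$. Given signs $\sigma_{ti}$, release $t$ has the group $S_t=\{(i,\sigma_{ti}):i\le k\}$ and its complement. Let $U_0$ consist of $m-1$ sensitive values. For a sequence $Y\in(U^s)^T$, define

$$W_{iy}=\sum_{t:Y_t=y}\sigma_{ti},\qquad\Phi(Y)=\sum_{i}\sum_{y\in U_0}|W_{iy}| .$$

Let $n_y$ count the occurrences of $y$ in $Y$, and let $n=\sum_{y\in U_0}n_y$. Let $\nu$ be the distribution that gives mass $(1+p)u$ to each value of $U_0$ and the remaining mass to the last value. Its entropy is at most $2u(m-1)\ln(e/u)\le2u(m-1)L$.

We first choose the signs. For fixed $Y$ and uniformly random signs, $\Phi$ has mean at most $k\sum_{y\in U_0}\sqrt{n_y}$. It depends on $kn$ signs, and flipping one changes it by at most 2. The bounded differences inequality [12] gives $\mathbb E\,e^{r(\Phi-\mathbb E\Phi)}\le e^{r^2kn/2}$ for $r>0$. Hence some choice of signs satisfies

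$$\sum_Y\Big(\prod_t\nu(Y_t)\Big)\exp\Big(r\Phi(Y)-rk\sum_{y\in U_0}\sqrt{n_y}-\tfrac12r^2kn\Big)\le1 .$$

Fix such signs for $r=\sqrt{2L/k}$. Each term is at most 1, so for all $Y$,

$$\Phi(Y)\le k\sum_{y\in U_0}\sqrt{n_y}+\frac{rkn}2+\frac1r\sum_t\ln\frac1{\nu(Y_t)}. \tag{5}$$

Now draw the sensitive values independently, each value of $U_0$ having probability $u$. Let $Y_t$ be the value published for $S_t$. By faithfulness, each $Y_t$ has distribution $\nu$. Taking expectations in (5),

$$\mathbb E\Phi\le(m-1)\left(k\sqrt{2Tu}+2Tu\sqrt{2kL}\right). \tag{6}$$

Consider the statistic

$$V=\sum_i\sum_{y\in U_0}W_{iy}\left(1[x_{(i,1)}=y]-1[x_{(i,-1)}=y]\right).$$

By faithfulness, for $y\in U_0$ the probability that $Y_t=y=x_j$ is larger by $pu(1-u)/k$ when $j\in S_t$ than when $j\notin S_t$. Therefore $\mathbb EV=T(m-1)pu(1-u)\ge T(m-1)pu/2$.

On the other hand, $P[x_j=y\mid Y]\in[u/\gamma,\gamma u]$, an interval of length at most $2ug$. Therefore $\mathbb EV\le2ug\,\mathbb E\Phi$. With (6), this gives

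$$g\ge\frac{a/k}{4\sqrt2\left(1/\sqrt{Tu}+2\sqrt{L/k}\right)},$$

and the claim follows since $12\sqrt2<17$. □

This bound stops growing when $Tu$ reaches $k/L$. To go further, we use the fact that the distribution in Definition 2 is an *affine* function of the data.

*Theorem 6:* Let $1\le d\le k$ be an integer, $\eta\in(0,1]$ and $\Gamma=3k/(\eta pu)$. If $T\ge\Gamma^{42d}$, every faithful $\gamma$-amplifying scheme has

$$g\ge\min\left\{\frac a{24},\ \max\{s_d,s_d^2\}\right\},\qquad s_d=\frac a{24}\sqrt{\frac dk}.$$

If $d=k$, then also $g\ge a/(1+2\eta)$.

*Proof:* We use entropy $H$ and mutual information $I$ in nats. We also use Pinsker's inequality, by which total variation distance is at most the square root of half the KL divergence.

*Step 1: the instance.* Let $n=\lceil\Gamma^{4d}\rceil$. Since $\Gamma\ge48$, we have $T\ge2n^{10}$, and clearly $n\ge k$. Arrange $kn^5$ individuals in $k$ columns of equal size. A *transversal* takes one individual from each column. Only two sensitive values occur, one of which is $y$. Write $x_j=1$ if individual $j$ has value $y$, and $x_j=0$ otherwise. Draw the $x_j$ independently with mean $\pi=\eta u$.

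Draw independent uniform transversals $S_1,\dots,S_T$. Each defines a release with two groups, itself and its complement. Present the releases to the scheme in a uniformly random order, and let $A_t$ indicate that $y$ is published for $S_t$. Given $x$, the pairs $(S_t,A_t)$ are exchangeable.

Define $\xi_j=(x_j-\pi)/(\pi(1-\pi)g)$. By (2), $|\xi_j|\le k/(\eta p)$. Given the schedule, the history and all other values, the odds of $x_j=1$ are the prior odds times some $r\in[1/\gamma,\gamma]$. The conditional mean of $\xi_j$ is then

$$\frac{r-1}{(\pi r+1-\pi)g}\in[-\nu,1],\qquad \nu=\frac2{1+\gamma}. \tag{7}$$

By averaging, it stays in this interval when we condition on less information.

*Step 2: a test polynomial.* Choose $d$ disjoint blocks of $h=\lfloor k/d\rfloor$ columns. Define a multilinear polynomial, with one variable per column, by

$$q(\xi)=\prod_{\text{blocks}}\Big(1-\alpha\sum_{i}\xi_i+4\alpha^2\sum_{i<j}\xi_i\xi_j\Big),\qquad\alpha=\frac1{2\sqrt{1+h\nu}},$$

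where the sums run over the block. We claim that $q\ge0$ on $[-\nu,1]^k$. On this interval, $\xi_i^2\le(1-\nu)\xi_i+\nu$. If $\Sigma$ is the sum of a block's variables, its factor is therefore at least

$$2\alpha^2\Sigma^2-\left(\alpha+2\alpha^2(1-\nu)\right)\Sigma+1-2\alpha^2h\nu\ \ge\ 2\alpha^2\Sigma^2-2\alpha|\Sigma|+\tfrac12\ \ge\ 0 .$$

If $d=k$, we may instead take $\alpha=1$, since the factors are then $1-\xi_i$. With either choice,

$$|q|\le K:=\left(3k^4/(\eta p)^2\right)^d$$

whenever all variables have absolute value at most $k/(\eta p)$. Our choice of $n$ ensures $5K/n\le\eta u$.

By faithfulness, $\mathbb E[A_t\mid x,S_t]=u+(p/k)\sum_{j\in S_t}x_j$. This is orthogonal to every monomial of $q$ of degree at least 2, and $\mathbb E[x_j\xi_j]=1/g$. Hence, for every $t$,

$$\mathbb E[A_t\,q(\xi_{S_t})]=u+p\pi-\frac{p\,\alpha dh}{kg}. \tag{8}$$

The next two steps show that, for a suitable $t$, the left side is at least $-5K/n$.

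*Step 3: a release that adds little information.* Let $J_t$ be the list of the first $t$ pairs $(S_i,A_i)$. Since $H(x)\le n^6$, the chain rule gives some $t<n^8$ with $I(x;S_{t+1},A_{t+1}\mid J_t)\le n^{-2}$. Write $J,S,A$ for $J_t,S_{t+1},A_{t+1}$.

The transversals $S_{t+1},\dots,S_T$ are mutually independent, and independent of $(x,S_1,\dots,S_t)$. Thus

$$\sum_{i>t}I(S_i;x,J)\le I(S_{t+1},\dots,S_T;x,J)\le H(A_1,\dots,A_t)\le t .$$

By exchangeability, $I(S;x,J)\le t/(T-t)\le n^{-2}$.

Consider an idealized experiment in which $(x,J)$ has its true distribution, $S$ is an independent uniform transversal, and $A=1$ with probability $\phi(J,S)=P[A=1\mid J,S]$. (Set $\phi=0$ where this is undefined.) The KL divergence of the true experiment from the idealized one is

$$I(S;x,J)+I(A;x\mid J,S)\le2n^{-2}.$$

Their total variation distance is at most $1/n$. Writing $\mathbb E'$ for the idealized expectation,

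$$\mathbb E[A\,q(\xi_S)]\ge\mathbb E'[\phi(J,S)\,q(\xi_S)]-2K/n. \tag{9}$$

*Step 4: corruption makes the group nearly independent.* We apply the pinning argument of [13], [14] in the idealized experiment. Draw further independent uniform transversals $V_1,V_2,\dots$. Let $\mathcal C_r$ consist of $J$, the transversals $V_1,\dots,V_r$, and the values of their members. Let $S(c)$ be the member of $S$ in column $c$, and put $H_c(r)=H(x_{S(c)}\mid S(c),\mathcal C_r)$.

Given $(S,\mathcal C_r)$, compare the distribution of $x_S$ with the product of its marginals. The expected KL divergence is

$$\sum_{c=1}^k\Big(H_c(r)-H\big(x_{S(c)}\mid S,\mathcal C_r,x_{S(1)},\dots,x_{S(c-1)}\big)\Big)\le\sum_{c=1}^k\big(H_c(r)-H_c(r+1)\big).$$

The inequality holds because $S(1),\dots,S(c-1)$ are distributed as part of one more independent transversal, while the identities $S(c+1),\dots,S(k)$ carry no information. Summed over $0\le r<n^3$, the right side is at most $k$. For some such $r$ it is therefore at most $n^{-2}$, and the expected total variation distance is at most $1/n$.

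Under the product distribution, the multilinear polynomial $q$ has mean $q(\bar\xi)$, where $\bar\xi$ is the vector of conditional means. Except with probability $kr/n^5\le1/n$, the transversal $S$ is disjoint from $V_1,\dots,V_r$. In that case (7) gives $q(\bar\xi)\ge0$. Since $\phi\in[0,1]$ is determined by $(S,\mathcal C_r)$,

$$\mathbb E'[\phi(J,S)\,q(\xi_S)]\ge-3K/n. \tag{10}$$

*Step 5: conclusion.* Combining (8), (9) and (10) with $p\pi\le\eta u$ and $5K/n\le\eta u$, we get

$$g\ge\frac{a\,\alpha dh}{(1+2\eta)k}.$$

For $d=k$ and $\alpha=1$, this is the second claim. In general $dh\ge k/2$, so $g\ge a/(12\sqrt{1+h\nu})$. If $h\nu\le1$, then $g\ge a/24$. Otherwise $1+h\nu\le4k/(d\gamma)$, so $g\ge s_d\sqrt\gamma$. As $\gamma\ge\max\{1,g\}$, this gives $g\ge\max\{s_d,s_d^2\}$. □

### D. The Optimal Guarantee

*Theorem 7:* There are absolute constants $c_1,c_2>0$ such that the following hold for all $k,m\ge2$ and $p\in(0,1)$, with $L$ and $E(T)$ as in (1).

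1. For every $T\ge1$,
$$\frac{c_1}{L}\min\{1,E(T)\}\le\ln\gamma^*(T)\le c_2L\min\{1,E(T)\}.$$
2. If $k\le m^C$ and $T\le m^{1-c}$, where $C>0$ and $0<c\le1$, then
$$1+a/k\le\gamma^*(T)\le(1+a/k)^{c_2(C+1)/c}.$$
3. If $T\ge e^{42L}$, then $c_1M/L\le\gamma^*(T)-1\le c_2M$, where $M=\min\{a,s+s^2\}$ and $s=a\sqrt{(\ln T)/k}$.
4. $\lim_{T\to\infty}\gamma^*(T)=1+a$.

*Proof:* Part 4 follows from (2) and from Theorem 6 with $d=k$ and $\eta\to0$.

For part 2, use (2) and Theorem 2 with $\eta=1/2$. Since $m\le1/u$, the numerator of $H$ is $O((C+1)\ln(1/u))$ and its denominator is at least $c\ln(1/u)$. Also $1+2a/k\le(1+a/k)^2$.

For part 3, we have $\Lambda\le4\ln T$, so (2) and Theorem 4 give the upper bound. For the lower bound, apply Theorem 6 with $\eta=1$ and $d=\min\{k,\lfloor\ln T/(42L)\rfloor\}$. If $d=k$, then $g\ge a/3$. Otherwise $d\ge\ln T/(84L)$, so $\max\{s_d,s_d^2\}=\Omega((s+s^2)/L)$.

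For the lower bound of part 1, it suffices to show $g=\Omega(E(T)/L)$. When $T\ge e^{42L}$, this follows from part 3, because $E(T)\le2M$. For smaller $T$, we have $\ln(eT)\le43L$. Then (2) and Theorem 5 give

$$E(T)\le\frac ak\left(1+7L\min\left\{\sqrt{Tu},\sqrt{k/L}\right\}\right)\le(1+119L)\,g .$$

For the upper bound of part 1, (2) gives $\ln\gamma^*\le\min\{a,L\}$. This settles the cases $E(T)\ge1$ and $E(T)=a$, so assume that neither holds. If $E(T)$ equals its second term, then $\Lambda\le3L\ln(eT)$ gives $s_0=O(\sqrt L\,E(T))$, and Theorem 4 applies. If it equals its first term, then $Tu\le k^2$, so $\Lambda\le9L$, and Theorem 3 applies. □

By Lemma 3, these bounds govern the adversary's confidence. In particular, for any fixed $\lambda$, the best $\Delta$-growth guarantee of a faithful scheme is within a factor $O(L)$ of $\min\{1,E(T)\}$, with a constant that depends on $\lambda$.

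## VII. NUMERICAL COMPARISON

Faithful schemes have the same utility per release, so only their privacy needs comparing. Table I evaluates Lemma 1 and Theorem 2 for $m=10^4$, $k=2000$, $p=0.1$ and $\eta=0.1$. The values of $\rho_2$ come from Lemma 3 with $\rho_1=0.2$ and unrestricted skew. A single release has $\gamma\approx1.56$ and $\rho_2=0.28$.

| $T$ | 10 | 100 | 1000 |
|---|---|---|---|
| $\gamma$, any two-level perturbation | ≥ 77 | ≥ 1111 | ≥ 1111 |
| $\gamma$, Theorem 2 | ≤ 3.7 | ≤ 5.5 | ≤ 17.1 |
| $\rho_2$, any two-level perturbation | ≥ 0.95 | ≥ 0.99 | ≥ 0.99 |
| $\rho_2$, Theorem 2 | ≤ 0.49 | ≤ 0.58 | ≤ 0.82 |

TABLE I. PRIVACY GUARANTEES AFTER $T$ RELEASES

The gains for many releases require large groups. For the small groups ($k\le10$) tested in [1], the relevant improvement is Theorem 1. For example, with $m=50$, $p=0.3$, $k=2$ and $\lambda=0.1$, it turns the 0.2-to-0.69 guarantee of [1] into a 0.2-to-0.62 guarantee.

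## VIII. RELATED WORK

Amplification and $\rho_1$-to-$\rho_2$ breaches originate in [2], and the corruption model and PG in [1]. Re-publication by generalization is studied in [15], [16]. Correlated perturbation is used in [17] to release a table at several privacy levels, and permanent randomization is used in [5] for repeated reports.

On one group, PG coincides with the subsampled randomized response of Cheu and Nayak [18]. Its amplification follows from the subsampling theorem of Balle et al. [7], and is derived directly by Tasnim et al. [8]. Bi et al. [6] lower the bias of a single private sample by changing its distribution, and find the optimal leading constant. We keep the distribution fixed, and optimize the dependence among samples from overlapping groups.

Advanced composition [19] gives square-root growth if a small failure probability is allowed, but the breaches considered here must be excluded for every history. Lin et al. [20] remove the failure probability at a cost that depends on the output dimension. Fitzsimons [21] and Zou [3] obtain square-root rates for purely private query release. Zou's input smoothing is the closest antecedent of Lemma 4 and Theorem 3, and we do not claim that principle as new. What we add on the constructive side is the exact preservation of each release, the constant-cost range, and the dependence on $Tu$ in place of $T$. We are not aware of earlier counterparts of Theorems 6 and 7.

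The role of $\sqrt k$ for repeated subset queries goes back to Dinur and Nissim [10]. The statistic in Theorem 5 resembles those of tracing attacks [11], and Step 4 of Theorem 6 is the pinning lemma of [13], [14].

## IX. CONCLUSIONS

The guarantees of perturbed generalization can be extended to many releases without changing the distribution of any of them. For unchanging values and a schedule fixed independently of them, we have located the optimal privacy loss for every $T$ within a factor $O(L)$, and found its exact limit.

Several questions remain. The factor $L$ has not been removed. When $E(T)\ge1$ and neither part 2 nor part 3 of Theorem 7 applies, our estimate of $\gamma^*$ itself is coarse. The optimal dependence of $\Delta$ on a very small $\lambda$ is open for $T>1$. We have also not addressed the running time of Phase 4, or adversaries whose beliefs link the values of different people.

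## REFERENCES

[1] Y. Tao, X. Xiao, J. Li, and D. Zhang, "On anti-corruption privacy preserving publication," in *ICDE*, 2008.

[2] A. Evfimievski, J. Gehrke, and R. Srikant, "Limiting privacy breaches in privacy preserving data mining," in *PODS*, 2003.

[3] Z. Zou, "Pure differentially private query release via Laplace input smoothing," arXiv:2611.04721, 2026.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[5] Ú. Erlingsson, V. Pihur, and A. Korolova, "RAPPOR: Randomized aggregatable privacy-preserving ordinal response," in *CCS*, 2014.

[6] Y. Bi, H. Yang, J. Cai, Z. Li, Y. Fang, and V. D. Calhoun, "Copying up to coincidence: Sharp prices of novelty and privacy in generative sampling," arXiv:2612.11857, 2026.

[7] B. Balle, G. Barthe, and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," in *NeurIPS*, 2018.

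[8] N. Tasnim, A. Gilani, L. Sankar, and O. Kosut, "Reveal-or-obscure: A differentially private sampling algorithm for discrete distributions," arXiv:2504.14696, 2025.

[9] M. Ye and A. Barg, "Optimal schemes for discrete distribution estimation under locally differential privacy," *IEEE Transactions on Information Theory*, vol. 64, 2018.

[10] I. Dinur and K. Nissim, "Revealing information while preserving privacy," in *PODS*, 2003.

[11] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *FOCS*, 2015.

[12] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[13] A. Montanari, "Estimating random variables from random sparse observations," *European Transactions on Telecommunications*, vol. 19, 2008.

[14] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *SODA*, 2012.

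[15] X. Xiao and Y. Tao, "m-invariance: Towards privacy preserving re-publication of dynamic datasets," in *SIGMOD*, 2007.

[16] Y. Bu, A. W.-C. Fu, R. C.-W. Wong, L. Chen, and J. Li, "Privacy preserving serial data publishing by role composition," in *VLDB*, 2008.

[17] X. Xiao, Y. Tao, and M. Chen, "Optimal random perturbation at multiple privacy levels," in *VLDB*, 2009.

[18] A. Cheu and D. Nayak, "Differentially private multi-sampling from distributions," arXiv:2412.10512, 2024.

[19] C. Dwork, G. N. Rothblum, and S. Vadhan, "Boosting and differential privacy," in *FOCS*, 2010.

[20] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang, "Purifying approximate differential privacy with randomized post-processing," arXiv:2503.21071, 2025.

[21] J. Fitzsimons, "Pure-DP statistical query release at the conjectured square-root rate," arXiv:2607.20418, 2026.
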